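# Minimax Regret for Cascaded Kernelized Bandits at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study grey-box optimization of a network of unknown Matérn RKHS functions of smoothness $\nu>1$, where each node adds Gaussian noise to its output and passes the noisy value on. For every directed acyclic graph, and all noise levels in $[0,1]$ that do not decrease along edges, we determine the minimax cumulative regret and query complexity up to logarithmic factors. The levels may differ between nodes, vanish, or depend on the time horizon $T$. The answer is an explicit formula in terms of vertex-disjoint paths weighted by the noise levels, and it is not monotone in the noise. For a cascade of width 9 with $\nu=5/2$, the regret is of order $T^{3/4}$ without noise, $T^{21/26}$ at noise level $T^{-1/13}$, and $T^{7/12}$ at noise level 1. The upper bound comes from an elimination algorithm that tests residuals against a class of small circuits.

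## 1 Introduction

Many expensive objectives are produced by a process with several stages, each acting on the outputs of earlier ones. When the intermediate outputs can be measured, optimizing the final output is a grey-box problem on a function network (Astudillo & Frazier, 2021). Li & Scarlett (2024) proved upper and lower regret bounds for such networks when the stages lie in a reproducing kernel Hilbert space (RKHS) and there is no noise. They left both kinds of bound open in the noisy setting.

For a single function, noise only corrupts the measurements, so more noise never helps. In a network, the noise of one stage becomes part of the input of the next. It hides the value of the first stage. It also prevents the learner from aiming at narrow features of the second stage, which then matter less to the objective.

It is therefore unclear what the noise-free rate or the constant-noise rate says about a process with small noise. We determine the minimax regret as a function of the noise levels, and find that small noise can be polynomially harder than both.

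### 1.1 Related Work

For one Matérn function on $[0,1]^d$, the optimal cumulative regret under constant noise is $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017; Li & Scarlett, 2022). Without noise, it is $\widetilde\Theta(T^{1-\nu/d})$ when $d>\nu$ (Bull, 2011; Iwazaki & Takeno, 2025).

For noise-free layered networks, Li & Scarlett (2024) showed that the regret grows exponentially with depth. Their lower bound involves the input dimension, while their upper bound involves the largest layer dimension.

Propagating noise was considered by Kusakawa et al. (2022) for cascades and by Sussex et al. (2023) for general graphs, in both cases with bounded noise. Their bounds contain $\sqrt{T\gamma_T}$, where $\gamma_T$ is the information gain of a node, multiplied by a power of the confidence parameter that grows with depth. Kakade et al. (2020) obtained regret of order $\gamma_T\sqrt T$ for kernelized control with Gaussian noise, and Yan et al. (2024) studied causal bandits with general function classes. These works do not determine the minimax rate as a function of the noise levels. A non-monotone effect of noise has been found in a different problem, planning with randomly replaced transitions (arXiv:2612.32437).

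Several ideas in our proofs come from elsewhere. Making residuals uncorrelated with a whole class of weights is the idea behind plug-in estimators (Bickel & Ritov, 2003), model fitting with test functions (Sun et al., 2019), and universal adaptability under covariate shift (Kim et al., 2022). We count queries by an eluder-type argument (Russo & Van Roy, 2013). The link between disjoint paths and the rank of a network is classical (van der Woude, 1991). Our lower bounds hide a bump as in Bull (2011) and Scarlett et al. (2017), and pass it through later nodes as in Li & Scarlett (2024).

### 1.2 Contributions

We define an explicit function $n(\epsilon)$ of the graph and the noise levels (Section 2.3), and show the following.

- An elimination algorithm finds an $\epsilon$-optimal point in $\widetilde O(n(\epsilon))$ queries. Its cumulative regret is $\widetilde O(\sup_\epsilon \epsilon\min\{T,n(\epsilon)\})$ (Theorem 1).
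- Both bounds are optimal up to logarithmic factors on every graph, uniformly in the noise levels (Theorems 2 and 3).
- When all nodes have the same noise level, each node passes through three regimes as the level grows. In the last regime, the regret can decrease with the noise (Corollary 1).

Table 1 illustrates the results on a cascade with $w+1$ stages. The first $w$ stages have $w$ nodes each, and the last has one. Every node reads the whole previous stage and one control belonging to its own stage.

| Noise levels | Minimax cumulative regret | $\nu=5/2$, $w=9$ |
|---|---|---|
| $0$ at every node | $T^{1-\nu/(w+1)}$ | $T^{3/4}$ |
| $T^{-1/(2\nu+w-1)}$ at every node | $T^{1-\nu/(2\nu+w-1)}$ | $T^{21/26}$ |
| $1$ at every node | $T^{1-\nu/(2\nu+1)}$ | $T^{7/12}$ |
| $1$ at the output, $0$ elsewhere | $T^{1-\nu/(2\nu+w+1)}$ | $T^{5/6}$ |

*Table 1: Minimax rates for a cascade with $w+1>\nu$, up to logarithmic factors.*

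The graph is treated as fixed: constants and powers of logarithms depend on it, and we do not track the dependence on depth. The results concern the number of queries, and we make no claim of computational efficiency.

## 2 Problem Setup

The learner chooses $x\in\mathcal X=[0,1]^d$, whose coordinates we call *controls*. A known directed acyclic graph has the controls as its sources. It has $m$ further vertices, called *nodes*, numbered in topological order. Each node $v$ has a nonempty parent set $\mathrm{pa}(v)$ and a directed path to the output node $m$.

A query at $x$ produces
$$Z_v=f_v(Y_v)+\sigma_v\xi_v,\qquad v=1,\dots,m,$$
where $Y_v$ is the vector of values of the parents of $v$. The $\xi_v$ are standard Gaussian and independent across nodes and queries. The learner observes $Z_1,\dots,Z_m$ and seeks a maximizer $x^*$ of $g(x)=\mathbb E_x[Z_m]$. We use two performance measures:

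- **Simple regret:** $r_T^*=g(x^*)-g(x_T^*)$, where $x_T^*$ is a point returned after $T$ queries.
- **Cumulative regret:** $R_T=\sum_{t=1}^T\big(g(x^*)-g(x_t)\big)$.

### 2.1 Kernelized Bandits

Each unknown $f_v:\mathbb R^{\mathrm{pa}(v)}\to\mathbb R$ lies in $\mathcal H_k(B)$, the ball of radius $B$ in the RKHS of the Matérn kernel $k$. The kernel has smoothness $\nu>1$, a fixed lengthscale, and $k(y,y)=1$.

Constants $C,c>0$ depend only on the graph, $k$ and $B$. **They never depend on the noise levels.** The same applies to the factors hidden by $\widetilde O$ and $\widetilde\Theta$.

### 2.2 Noise Levels

The levels are known and satisfy
$$0\le\sigma_1\le\dots\le\sigma_m\le1. \tag{1}$$
We set $\sigma_u=0$ for a control $u$. Any levels that do not decrease along edges satisfy (1) after renumbering. This includes the noise-free setting, noise at the output only, and a common level at all nodes.

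It is also enough that $\sigma_u\le C\sigma_v$ for every edge $u\to v$. Multiplying each node by a factor in $[1,C^m]$ then restores monotonicity, and changes $B$ and the quantities below only by constant factors.

### 2.3 Network Structure

A set $I$ of vertices is *linked* if there are $|I|$ vertex-disjoint directed paths that start at controls and end at the elements of $I$. Paths of length zero are allowed, and the empty set is linked. For a node $v$ and a resolution $h\in(0,1]$, define
$$N_v(h)=\max_{\text{linked }I\subseteq \mathrm{pa}(v)}\ \prod_{u\in I}\frac1{\max\{h,\sigma_u\}},\qquad A_v(h)=h^\nu\prod_{u\in\mathrm{pa}(v)}\Big(\frac h{\max\{h,\sigma_u\}}\Big)^{1/2}.$$

To interpret these, consider boxes in the input space of $f_v$ with side lengths $\max\{h,\sigma_u\}$. Up to constants, $N_v(h)$ is the number of boxes at which the controls can aim, and $A_v(h)$ is the height of a bump of unit norm that fills one box.

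The function $A_v$ is an increasing bijection of $(0,1]$. Let $h_v$ be its inverse, and set
$$n(\epsilon)=\max_{v}\ N_v\big(h_v(\epsilon)\big)\Big(1+\frac{\sigma_v^2}{\epsilon^2}\Big),\qquad \Lambda_T=\sup_{0<\epsilon\le1}\ \epsilon\min\{T,n(\epsilon)\}. \tag{2}$$

## 3 Elimination Algorithm and Regret Bounds

The budget $n(\epsilon)$ allows only about $1+\sigma_v^2/\epsilon^2$ samples per box. This is enough to estimate an average of $f_v$ to accuracy $\epsilon$, but in general it is not enough to estimate $f_v$ itself. Moreover, the averages that matter depend on the other unknown nodes. We therefore test all candidate averages at once.

### 3.1 Confidence Bounds

Let $\ell$ be a logarithmic parameter and $M$ an integer. A *gate* is a function on $\mathbb R^j$, $j\le M$, that has Matérn norm at most $\ell^M$ and vanishes outside $[-\ell^M,\ell^M]^j$. For $j=0$, it is a constant of modulus at most $\ell^M$. Let $\mathcal T_M$ be the class of functions computed by circuits with at most $M$ gates.

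The algorithm keeps a confidence set $\mathcal F_v$ for each node. Write $g_{\tilde f}$ for the objective of a network $\tilde f$. The *uncertainty of node $v$ at $x$* is
$$U_v(x)=\sup\big\{|g_{\tilde f}(x)-g_{\tilde f'}(x)| : \tilde f,\tilde f'\in\mathcal F_1\times\dots\times\mathcal F_m\text{ differ only at node }v\big\}.$$
We use thresholds $K_0=\ell^{C_0}$ and $K=\ell^{C_1}$. The constants $M,C_0,C_1$ are chosen sufficiently large, in that order.

> **Algorithm 1** (Confidence bounds on a finite set $\mathcal A\subset\mathcal X$ at accuracy $\epsilon$)
>
> 1. Set $\mathcal F_v=\mathcal H_k(B)$ and $n_v=\max\{1,\lceil\sigma_v^2/\epsilon^2\rceil\}$ for every $v$.
> 2. For $v=1,\dots,m$, repeat the following while some $x\in\mathcal A$ has $U_v(x)>2\cdot3^{v-1}K\epsilon$.
>    - Query $x$ a total of $n_v+1$ times, obtaining $Z^0,\dots,Z^{n_v}$.
>    - Let $\hat\zeta^t$ have coordinates $(Z_w^t-Z_w^0)/\sigma_w$, for the nodes $w<v$ with $\sigma_w>0$.
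>    - Keep in $\mathcal F_v$ only those $\tilde f_v$ for which
> $$\sup_{\varphi\in\mathcal T_M}\Big|\frac1{n_v}\sum_{t=1}^{n_v}\varphi(\hat\zeta^t)\big(Z_v^t-\tilde f_v(Y_v^t)\big)\Big|\le\frac{K_0\sigma_v}{\sqrt{n_v}}. \tag{3}$$
> 3. Return $\mathrm{UCB}(x)=\sup g_{\tilde f}(x)$ and $\mathrm{LCB}(x)=\inf g_{\tilde f}(x)$, taken over $\tilde f\in\mathcal F_1\times\dots\times\mathcal F_m$.

**Proposition 1.** *Let $\epsilon\in(0,1]$ and $\ell\ge\max\{\ell_0,\log(|\mathcal A|/\epsilon)\}$, where $\ell_0$ is a sufficiently large constant. With probability at least $1-e^{-\ell}$, Algorithm 1 stops after at most $\ell^Cn(\epsilon)$ queries, and for all $x\in\mathcal A$,*
$$\mathrm{LCB}(x)\le g(x)\le\mathrm{UCB}(x)\le\mathrm{LCB}(x)+\ell^C\epsilon.$$

The proof is in Appendix B. Its main step is to split $\mathcal X$ into $\widetilde O(N_v(h_v(\epsilon)))$ groups within which the rescaled fluctuations of the earlier nodes have comparable laws. Within a group, an error at node $v$ affects $g$ through weighted averages whose weights are mixtures of small circuits. Testing at logarithmically many points therefore settles the whole group. The groups depend on the unknown functions, and are used only in the analysis.

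### 3.2 Phased Elimination

> **Algorithm 2** (Network phased elimination)
>
> 1. Let $\mathcal A$ be the grid of spacing $1/T$ in $\mathcal X$, and let $\ell=\max\{\ell_0,(d+2)\log(T+1)\}$.
> 2. For $i=1,\dots,\lceil\log_2T\rceil$, run Algorithm 1 on $\mathcal A$ with $\epsilon=2^{-i}$. Then delete every $x$ with $\mathrm{UCB}(x)<\max_{x'\in\mathcal A}\mathrm{LCB}(x')$.
> 3. Query any remaining point repeatedly.

The algorithm stops as soon as it has made $T$ queries. If a confidence set becomes empty, it continues arbitrarily.

**Theorem 1** (Upper bounds). *Under the setup of Section 2, Algorithm 2 achieves, for all $T\ge3$,*
$$\mathbb E[R_T]\le C(\log T)^C\,\Lambda_T.$$
*Moreover, for every $\epsilon\in(0,1/3]$, expected simple regret $\epsilon$ can be achieved with $C\,n(\epsilon)\log^C(1/\epsilon)$ queries.*

The proof is in Appendix B.5.

## 4 Algorithm-Independent Lower Bounds

The following bounds hold for every graph and all levels satisfying (1). The algorithm may be randomized, and it observes all nodes.

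**Theorem 2** (Lower bound on simple regret). *Let $\epsilon\in(0,1]$ and $T<c\,n(\epsilon)$. Every algorithm has $\mathbb E[r_T^*]\ge c\epsilon$ on some network.*

**Theorem 3** (Lower bound on cumulative regret). *For every $T\ge1$, every algorithm has $\mathbb E[R_T]\ge c\Lambda_T$ on some network.*

Both are proved in Appendix C. Disjoint paths carry the controls to the parents of a node $v$, a bump is hidden in one of about $N_v(h)$ boxes, and a further path carries its value to the output.

Only one node varies within each hard family. Together with Theorem 1, this shows that a network is no harder, up to logarithmic factors, than its hardest node when all the others are known.

## 5 Comparison of Bounds

Theorems 1–3 match up to logarithmic factors. We now evaluate them for a common noise level. Suppose that node $v$ has $d_v$ control parents and $p_v$ node parents. Let $\kappa_v$ be the size of the largest linked subset of $\mathrm{pa}(v)$, and put
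$$\beta_v=\frac{2\nu+p_v}{2(2\nu+p_v+d_v)}.$$

**Corollary 1** (Common noise level). *If $\sigma_v=\sigma\in[0,1]$ for all $v$, the minimax cumulative regret is $\widetilde\Theta(1+\max_v\Lambda_{T,v})$, where*
$$\Lambda_{T,v}=\begin{cases}T^{1-\nu/\kappa_v}&\text{if }\sigma\le T^{-\nu/\kappa_v},\\[2pt] T\,(\sigma^2/T)^{\nu/(2\nu+\kappa_v)}&\text{if }T^{-\nu/\kappa_v}\le\sigma\le T^{-1/(2\nu+\kappa_v-2)},\\[2pt] T\sigma^\nu\,(T\sigma^{2\nu+\kappa_v-2})^{-\beta_v}&\text{if }\sigma\ge T^{-1/(2\nu+\kappa_v-2)}.\end{cases}$$

The calculation is in Appendix D. In the first regime, noise is negligible. In the second, it acts as measurement noise on a problem of dimension $\kappa_v$. In the third, it is wider than the features that the learner would otherwise resolve. There, $\Lambda_{T,v}$ decreases with $\sigma$ exactly when $(2\nu+p_v)(\kappa_v-2)>2\nu d_v$.

For the cascade of Table 1, the largest $\kappa_v$ is $w+1$, and the smallest $\beta_v$ is $\nu/(2\nu+1)$. This gives the first three rows. The fourth follows directly from (2), where $n(\epsilon)\asymp\epsilon^{-2-(w+1)/\nu}$. When $w\ge3$, the intermediate level is polynomially harder than both $\sigma=0$ and $\sigma=1$. When $w>2\nu$, unit noise is polynomially easier than no noise.

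In the three main structures of Li & Scarlett (2024), all controls enter the first layer, which then attains the maximum in (2) for a common level. The minimax regret is
$$\widetilde\Theta\big(1+T^{1-\nu/d}+\sigma^{2\nu/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}\big)$$
for all hidden widths. Non-monotonicity therefore needs controls that enter at different nodes, as in the models of Kusakawa et al. (2022) and Sussex et al. (2023).

## 6 Conclusion

We have determined the minimax regret of Matérn function networks with propagating Gaussian noise, up to logarithmic factors, on every graph and for all nondecreasing noise levels. We have not treated networks in which a node is much less noisy than its parents. The sharp dependence on depth and the existence of an efficient optimal algorithm also remain open.

# Appendix

## A Preliminaries

We write $a\lesssim b$ for $a\le\ell^Cb$, and assume $\ell\ge\ell_0$ throughout. We use three standard facts.

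**(F1)** On $\mathbb R^j$, the Matérn norm is equivalent to the Sobolev norm of order $s=\nu+j/2$ (Wendland, 2004). Put $\alpha=\min\{\nu-1,1\}/2$. By Cauchy–Schwarz, $\int(1+|\omega|)^{1+\alpha}|\hat f(\omega)|\,d\omega\le C\|f\|_k$. Hence functions in $\mathcal H_k(2B)$ are bounded and Lipschitz, with $\alpha$-Hölder gradients, all with constant $C$.

**(F2)** The linked sets are the independent sets of a matroid (Mason, 1972). By Menger's theorem, its rank $r(S)$ is the least size of a set that *separates* $S$, that is, meets every path from a control to $S$.

**(F3)** Let $\mathcal T$ be a separable class of functions bounded by $H$, and let $J=\sup_Q\int_0^H\sqrt{\log N(\delta,\mathcal T,L^2(Q))}\,d\delta$, where $N$ is the covering number and $Q$ ranges over probability measures. Let $\zeta^t$ be i.i.d., and let $\xi^t$ be independent standard Gaussians. For $u\ge1$, each of
$$\sup_{\varphi\in\mathcal T}\Big|\frac1n\sum_{t=1}^n\xi^t\varphi(\zeta^t)\Big|,\qquad\sup_{\varphi\in\mathcal T}\Big|\frac1n\sum_{t=1}^n\varphi(\zeta^t)-\mathbb E\varphi(\zeta^1)\Big| \tag{4}$$
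is at most $C(J+H\sqrt u)/\sqrt n$ with probability at least $1-e^{-u}$. This is Dudley's bound combined with Gaussian concentration or bounded differences (Giné & Nickl, 2016).

Let $\bar z_u(x)$ be the value of vertex $u$ when all noise variables are zero. By (1), (F1) and induction on $w$,
$$|Z_w-\bar z_w(x)|\le C\sigma_w\max_{u\le w}|\xi_u|. \tag{5}$$

### A.1 Counting Boxes

**Lemma 1.** *The set $\{\bar z_{\mathrm{pa}(v)}(x):x\in\mathcal X\}$ meets at most $CN_v(h)$ cells of any grid with side lengths $\rho_u=\max\{h,\sigma_u\}$.*

*Proof.* If $V$ separates $S$, then
$$|\bar z_S(x)-\bar z_S(x')|\le C|\bar z_V(x)-\bar z_V(x')|. \tag{6}$$
Indeed, a separated vertex either lies in $V$ or is a node all of whose parents are separated, so (6) follows by induction.

Let $t_1<\dots<t_j$ be the distinct values of $\rho_u$ on $\mathrm{pa}(v)$, and put $t_{j+1}=1$. Let $S_i=\{u\in\mathrm{pa}(v):\rho_u\le t_i\}$ and $S_0=V_0=\emptyset$. Let $V_i$ be a smallest set separating $S_i\cup V_{i-1}$.

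We claim that $|V_i|=r(S_i)=r(S_i\cup V_i)$. If this holds for $i-1$, submodularity gives $r(S_i\cup V_{i-1})=r(S_i)$, so $|V_i|=r(S_i)$. Since $V_i$ separates $S_i\cup V_i$, the second equality follows.

Partition $\mathcal X$ by the position of $\bar z_{V_j}$ at resolution $t_j$. Refine by $\bar z_{V_{j-1}}$ at resolution $t_{j-1}$, and so on. By (6), the step for $V_i$ multiplies the number of parts by at most $C(t_{i+1}/t_i)^{r(S_i)}$. On each final part, every parent $u$ varies by at most $C\rho_u$. The number of parts is at most
$$C\prod_i(t_{i+1}/t_i)^{r(S_i)}=C\prod_it_i^{-(r(S_i)-r(S_{i-1}))}\le CN_v(h).$$
For the last inequality, extend a basis of $S_1$ successively to bases of $S_2,\dots,S_j$. ∎

### A.2 The Test Class

**Lemma 2.** *For any constant $M$, each quantity in (4) with $\mathcal T=\mathcal T_M$ is $\lesssim n^{-1/2}$ with probability at least $1-e^{-9\ell}$.*

*Proof.* Consider gates on $\mathbb R^j$ with $j\ge1$, and let $s=\nu+j/2$. Expand a gate in a real Fourier series of period $4\ell^M$, ordered by frequency. On $[-\ell^M,\ell^M]^j$ it equals $\sum_{i\ge1}\theta_i\,i^{-s/j}e_i$, with $|e_i|\le1$ and $\|\theta\|_2\lesssim1$. Set $e_i=0$ outside this box.

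For any $Q$, view the expansion as an operator from square-summable sequences to $L^2(Q)$. After the first $i$ coordinates are deleted, its squared Hilbert–Schmidt norm is at most $Ci^{1-2s/j}$. Its $2i$-th singular value is therefore at most $Ci^{-s/j}$. An ellipsoid with these semi-axes has metric entropy $O(\delta^{-j/s})$. So the gates have entropy $\lesssim\delta^{-\gamma}$, uniformly in $Q$, where $\gamma=2M/(2\nu+M)<2$. The same bound holds for constant gates.

There are boundedly many wirings. For each, cover the gates in order, using for each gate the image of $Q$ under the approximations already chosen. Gates have Lipschitz constant $\lesssim1$, so errors grow by a factor $\lesssim1$. Thus $\log N(\delta,\mathcal T_M,L^2(Q))\lesssim\delta^{-\gamma}$, and (F3) applies with $J\lesssim1$. ∎

Call a family of functions on a box *tame* if, for some constant $M$, every member is the restriction of a function in $\mathcal T_M$. A *zoom* is a map
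$$y\mapsto\frac{f(y_0+\tau y)-f(y_0)}{\tau},\qquad f\in\mathcal H_k(2B),\quad 0<\tau\le1,$$
where $y_0$ is arbitrary.

**Lemma 3.** *Consider functions computed on a box by boundedly many of the following operations: gates, zooms, products, affine maps with coefficients $\lesssim1$, and the exponential on $[-1,1]$. If all inputs and intermediate values have modulus $\lesssim1$, these functions form a tame family.*

*Proof.* Multiply each operation by a smooth cutoff equal to one on the range of its inputs. It suffices to show that the result has Sobolev norm $\lesssim1$, which is immediate except for zooms.

For a zoom, split $f=f_{\rm lo}+f_{\rm hi}$ at frequency $1/\tau$. By scaling, $f_{\rm hi}(y_0+\tau\,\cdot)/\tau$ has $H^s$ norm at most $C\tau^{\nu-1}\le C$, and is therefore also bounded. The zoom of $f_{\rm lo}$ vanishes at zero. Its derivatives of order $i\ge1$ are bounded by $C\tau^{i-1}\int_{|\omega|\le1/\tau}|\omega|^i|\hat f|\le C$. Both parts thus have norm $\lesssim1$ after the cutoff. ∎

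## B Analysis of the Algorithms (Proofs of Proposition 1 and Theorem 1)

In Sections B.1–B.3, fix a node $v$ and put $h=h_v(\epsilon)$. Since $A_v(h)\le h$, we have $\log(1/h)\le\ell$. Split the parents into the *precise* set $P=\{u\in\mathrm{pa}(v):\sigma_u\le h\}$ and the *diffuse* set $D=\mathrm{pa}(v)\setminus P$.

### B.1 Local Coordinates and Groups

For the controls and the nodes before $v$, define centres $\mu_u(x)=\bar z_u(x)$, with one exception: for $u\in D$, round $\bar z_u(x)$ to the nearest multiple of $\sigma_u$. For a query at $x$, let
$$\zeta_w=\frac{Z_w-\mu_w(x)}{\sigma_w}\qquad(w<v,\ \sigma_w>0).$$
The values of all vertices before $v$ are then $\mu(x)+\sigma\zeta$. Here the product is coordinatewise, and coordinates with $\sigma_u=0$ have no offset. A node function applied to this vector reads only its parents. We have
$$\zeta_w=F_w^x(\zeta)+\xi_w,\qquad F_w^x(\zeta)=\frac{f_w(\mu(x)+\sigma\zeta)-\mu_w(x)}{\sigma_w}.$$
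So $\zeta$ has density $\pi_x(\zeta)=\prod_w\phi(\zeta_w-F_w^x(\zeta))$, where $\phi$ is the standard Gaussian density. Integrals over a zero-dimensional space are understood as evaluations.

By (1), $|F_w^x(0)|\le C$, and $F_w^x-F_w^x(0)$ is a zoom with $\tau=\sigma_w$, evaluated at the inputs $(\sigma_u/\sigma_w)\zeta_u$. Let $\mathcal B=\{\|\zeta\|_\infty\le\ell\}$. By (5),
$$\mathbb P_x(\zeta\notin\mathcal B)\le Ce^{-c\ell^2}\le e^{-9\ell}\le\epsilon. \tag{7}$$

**Lemma 4.** *The domain $\mathcal X$ can be partitioned into $\lesssim N_v(h)$ groups such that, for any $x,x'$ in the same group:*

1. *$\mu_P(x)$ and $\mu_P(x')$ lie in the same cell of a fixed grid of side $h$, and $\mu_D(x)=\mu_D(x')$;*
2. *$|\log(\pi_x/\pi_{x'})|\le1$ on $\mathcal B$.*

*The ratios $\pi_x/\pi_{x'}$ for such pairs form a tame family on $\mathcal B$.*

*Proof.* Lemma 1 gives property 1 with $CN_v(h)$ groups. For each $w$, we split every group into $\lesssim1$ parts on which $\sup_{\mathcal B}|F_w^x-F_w^{x'}|\le\ell^{-2}$.

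- If $\sigma_w^\alpha\le\ell^{-5}$, then on $\mathcal B$ the function $F_w^x$ is within $C\sigma_w^\alpha\ell^2\le C\ell^{-3}$ of its first-order Taylor polynomial at zero. The coefficients of this polynomial are bounded. Split according to their values at resolution $\ell^{-4}$.
- Otherwise, $1/\sigma_w\lesssim1$. In the supremum norm, $F_w^x$ depends on the bounded vector $\mu(x)$ with Lipschitz constant $C/\sigma_w$. Split according to $\mu(x)$ at resolution $\sigma_w\ell^{-3}$.

On $\mathcal B$, the quantity
$$\log\frac{\pi_x}{\pi_{x'}}=\frac12\sum_w(F_w^x-F_w^{x'})(2\zeta_w-F_w^x-F_w^{x'})$$
now has modulus at most $C/\ell\le1$. Tameness follows from this formula and Lemma 3. ∎

### B.2 Guarantee at a Queried Point

We call a point queried in the loop for node $v$ an *anchor* of $v$. For its samples, $\hat\zeta^t=\zeta^t-\zeta^0$. Given a candidate $\tilde f_v$, write $e=f_v-\tilde f_v$ and $e_x(\zeta)=e(\mu(x)+\sigma\zeta)$.

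**Lemma 5.** *When an anchor $x$ is queried, the following hold with conditional probability at least $1-e^{-5\ell}$. We have $\zeta^0\in\mathcal B$, the true function $f_v$ satisfies (3), and every $\tilde f_v\in\mathcal H_k(B)$ satisfying (3) has*
$$\sup_{\varphi\in\mathcal T_M}\Big|\int_{\mathcal B}\varphi(\zeta-\zeta^0)\,e_x(\zeta)\,\pi_x(\zeta)\,d\zeta\Big|\lesssim\epsilon. \tag{8}$$

*Proof.* If $\sigma_v=0$, all earlier nodes are noise-free and (3) is equivalent to $e_x=0$. So assume $\sigma_v>0$.

Since $n_v+1\le3e^{2\ell}$, (7) shows that all $\zeta^t$ lie in $\mathcal B$ except with probability $3e^{-7\ell}$. Condition on $\zeta^0$. The noise of node $v$ is independent of the $\zeta^t$. By Lemma 2 and the choice of $C_0$, the function $f_v$ satisfies (3) except with probability $e^{-9\ell}$. On these events, any $\tilde f_v$ satisfying (3) has
$$\sup_{\varphi\in\mathcal T_M}\Big|\frac1{n_v}\sum_t\varphi(\zeta^t-\zeta^0)e_x(\zeta^t)\Big|\le\frac{2K_0\sigma_v}{\sqrt{n_v}}. \tag{9}$$

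The function $e_x$ varies by at most $C\ell\sigma_v$ on $\mathcal B$. Taking $\varphi=1$ in (9) therefore gives $|e_x(0)|\lesssim\sigma_v$. Hence $e_x/\sigma_v$ is a zoom with $\tau=\sigma_v$, evaluated at the inputs $(\sigma_u/\sigma_v)\zeta_u$, plus a constant of modulus $\lesssim1$.

By Lemma 3, each product $\varphi(\cdot-\zeta^0)e_x/\sigma_v$ agrees on $\mathcal B$ with a member of $\mathcal T_{M'}$, for a fixed constant $M'$. Apply the second bound of Lemma 2 to $\mathcal T_{M'}$, and use (7) outside $\mathcal B$. Except with probability $e^{-9\ell}$, the averages in (9) differ from the integrals in (8) by $\lesssim\sigma_v/\sqrt{n_v}+\epsilon$. Since $\sigma_v/\sqrt{n_v}\le\epsilon$, the lemma follows. ∎

### B.3 Transfer Within a Group

Let $s=\nu+|\mathrm{pa}(v)|/2$ and $q=\lceil s\rceil$. Fix a group, and let $y_0$ be a corner of its grid cell. Let $\psi(x)$ be the vector of monomials of degree less than $q$ in $(\mu_P(x)-y_0)/h$. Its dimension and norm are bounded by $C$.

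Given anchors $x_1,\dots,x_j$ in the group, put $\Sigma=h^{2q}I+\sum_i\psi(x_i)\psi(x_i)^\top$. A point $x$ of the group is *spanned* if $\psi(x)^\top\Sigma^{-1}\psi(x)\le1$. In particular, every existing anchor is spanned.

Adding an unspanned anchor at least doubles $\det\Sigma$. If every anchor was unspanned when added, it follows that $2^j\le(1+Cjh^{-2q})^C$, and hence
$$j\le C\ell. \tag{10}$$

**Lemma 6.** *Suppose that $x$ is spanned by at most $C\ell$ anchors, at each of which the conclusions of Lemma 5 hold. Let $\tilde f_v$ satisfy (3) at these anchors, and let $\tilde f_{v+1},\dots,\tilde f_m\in\mathcal H_k(B)$ be arbitrary. Then the networks $(f_{<v},f_v,\tilde f_{>v})$ and $(f_{<v},\tilde f_v,\tilde f_{>v})$ have objective values at $x$ that differ by at most $K\epsilon$.*

*Proof.* **Step 1: Interpolation in the precise parents.** Put $\lambda_i=\psi(x_i)^\top\Sigma^{-1}\psi(x)$ and $a=h^{2q}\Sigma^{-1}\psi(x)$. Then
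$$\psi(x)=\sum_i\lambda_i\psi(x_i)+a,\qquad\|\lambda\|_2^2+h^{-2q}\|a\|_2^2=\psi(x)^\top\Sigma^{-1}\psi(x)\le1.$$
In particular, $\|\lambda\|_1\lesssim1$ and $\|a\|_2\le h^q$. Write $y=\mu_P(x)$ and $y_i=\mu_P(x_i)$, and let
$$\Theta(\omega)=\exp(\mathrm i\,\omega\cdot y)-\sum_i\lambda_i\exp(\mathrm i\,\omega\cdot y_i).$$
Taylor expansion about $y_0$ gives $|\Theta(\omega)|\lesssim\min\{1,h(1+|\omega|)\}^q$.

For $t\in\mathbb R^P$ and $z\in\mathbb R^D$, define $\Delta(t,z)=e(y+t,z)-\sum_i\lambda_ie(y_i+t,z)$. Fourier inversion and Cauchy–Schwarz in the first variable, together with Plancherel's identity in the second, give
$$\sup_t\int|\Delta(t,z)|^2dz\le C\|e\|_{H^s}^2\int_{\mathbb R^P}\frac{|\Theta(\omega)|^2}{(1+|\omega|)^{2s}}\,d\omega\lesssim h^{2s-|P|}=h^{2\nu+|D|}.$$

Consider a query at $x$, and condition on the noise of all nodes outside $D$. By (1), no ancestor of a precise parent lies in $D$, so the precise parents are now fixed. The diffuse parents are generated in order, each by adding its own Gaussian noise. Their conditional density is therefore at most $\prod_{u\in D}\sigma_u^{-1}$. Since $\mu_D$ is constant on the group,
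$$\int\Big|e_x-\sum_i\lambda_ie_{x_i}\Big|^2\pi_x\,d\zeta\lesssim h^{2\nu+|D|}\prod_{u\in D}\sigma_u^{-1}=A_v(h)^2=\epsilon^2. \tag{11}$$

If $\sigma_v=0$, then every $e_{x_i}$ is zero, so $|e_x|\lesssim\epsilon$. The lemma then follows because the later nodes are Lipschitz. From now on, assume $\sigma_v>0$.

**Step 2: The error as a weighted average.** Let $G(\zeta,z;\xi')$ be the output when the vertices before $v$ equal $\mu(x)+\sigma\zeta$, node $v$ equals $z$, and the later nodes use $\tilde f_{>v}$ with noise $\xi'$. Let $S(\zeta,t)=\mathbb E\,G(\zeta,t+\sigma_v\xi;\xi')$, where $\xi$ is standard Gaussian. Then
$$|\partial_tS|\le C,\qquad\partial_tS(\zeta,t)=\sigma_v^{-1}\,\mathbb E\big[\xi\,G(\zeta,t+\sigma_v\xi;\xi')\big].$$
Write $f^\theta(\zeta)=(\tilde f_v+\theta e)(\mu(x)+\sigma\zeta)$. The difference that we must bound is exactly
$$\int We_x\pi_x\,d\zeta,\qquad\text{where}\quad W(\zeta)=\int_0^1\partial_tS\big(\zeta,f^\theta(\zeta)\big)\,d\theta,\quad|W|\le C.$$
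With $\theta$ uniform on $[0,1]$, we have $W(\zeta)=W(0)+\mathbb E[\xi H_{\theta,\xi,\xi'}(\zeta)]$, where
$$H_{\theta,\xi,\xi'}(\zeta)=\frac{G(\zeta,f^\theta(\zeta)+\sigma_v\xi;\xi')-G(0,f^\theta(0)+\sigma_v\xi;\xi')}{\sigma_v}.$$

This expression compares two runs that share the noise of nodes $v,\dots,m$. Divide the difference between the runs at each vertex by $\sigma_v$. At a noisy node $w<v$, the result is $(\sigma_w/\sigma_v)\zeta_w$, with $\sigma_w/\sigma_v\le1$. At a control or a noise-free node, it is zero. At a node $w\ge v$, the noise cancels, and the result is a zoom with $\tau=\sigma_v$ applied to the results at its parents.

All these values have modulus at most $C\ell$ on $\mathcal B$. By Lemma 3, the functions $H_{\theta,\xi,\xi'}$ form a tame family, uniformly over $x,\tilde f,\theta,\xi,\xi'$.

We can now fix the constant $M$. By Lemmas 3 and 4, we may choose it so that, for any $\zeta^0\in\mathcal B$, each of the functions $\pi_x/\pi_{x_i}$ and $H_{\theta,\xi,\xi'}\,\pi_x/\pi_{x_i}$ agrees on $\mathcal B$ with $\varphi(\cdot-\zeta^0)$ for some $\varphi\in\mathcal T_M$. This choice does not depend on $K_0$ or $K$.

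**Step 3: Change of measure.** We have
$$\Big|\int We_x\pi_x\,d\zeta\Big|\le\sum_i|\lambda_i|\,\Big|\int_{\mathcal B}\Big(W\frac{\pi_x}{\pi_{x_i}}\Big)e_{x_i}\pi_{x_i}\,d\zeta\Big|+\ell^C\epsilon\ \lesssim\ \epsilon,$$
where:

- the first inequality uses (7), (11), $|W|\le C$ and $|e|\le2B$;
- the second substitutes $W=W(0)+\mathbb E[\xi H_{\theta,\xi,\xi'}]$, applies (8) at $x_i$ to each term, and uses $\|\lambda\|_1\lesssim1$ and $\mathbb E|\xi|\le1$.

Taking $C_1$ large enough proves the lemma. ∎

### B.4 Proof of Proposition 1

With probability at least $1-m|\mathcal A|e^{-5\ell}\ge1-e^{-\ell}$, the conclusions of Lemma 5 hold at each of the first $m|\mathcal A|$ anchors that are queried. We work on this event, and write $\epsilon_v=2\cdot3^{v-1}K\epsilon$.

Consider any time in the loop for node $v$ at which at most $m|\mathcal A|$ anchors have been queried. All true functions are still in their confidence sets. We claim that every spanned $x\in\mathcal A$ has $U_v(x)\le\epsilon_v$.

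Take two networks as in the definition of $U_v$. In both, replace the functions at nodes $1,\dots,v-1$ by the true ones, one at a time. When the loop for $w$ ended, we had $U_w\le\epsilon_w$ on $\mathcal A$, and all later confidence sets were still the full ball. So the replacement at $w$ changes each value by at most $\epsilon_w$. Applying Lemma 6 to both resulting networks gives
$$U_v(x)\le2\sum_{w<v}\epsilon_w+2K\epsilon=\epsilon_v.$$

Thus only unspanned points become anchors. No point is used twice for one node, so the algorithm stops within $m|\mathcal A|$ anchors. By (10) and Lemma 4, node $v$ has $\lesssim N_v(h_v(\epsilon))$ anchors. Each costs $n_v+1$ queries, so the total is $\lesssim n(\epsilon)$.

Finally, the true network lies in the product of the confidence sets. The same replacement argument shows that every network in this product is within $\sum_v\epsilon_v\le3^mK\epsilon$ of $g$ on $\mathcal A$. ∎

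### B.5 Proof of Theorem 1

Running two queries with the same noise shows that $g$ is $C$-Lipschitz. The best grid point is therefore $C/T$-optimal. With probability at least $1-1/T$, Proposition 1 holds in every phase. The complementary event contributes at most $2B$ to the expected regret.

On the good event, the best grid point is never deleted, and every point present in phase $i$ has regret $\lesssim2^{-i}$. Phase $i$ thus contributes $\lesssim2^{-i}\min\{T,n(2^{-i})\}\le\Lambda_T$. The rounds after the last phase contribute $\lesssim1\le\Lambda_T$. Summing over the phases proves the first claim.

For simple regret, note that $h_v(\epsilon/\lambda)\ge h_v(\epsilon)/\lambda$ for $\lambda\ge1$, and hence $n(\epsilon/\lambda)\le\lambda^{d+2}n(\epsilon)$. Run Algorithm 1 once on a grid of spacing $c\epsilon$, at accuracy $\epsilon\ell^{-C'}$, where $C'$ is a large constant and $\ell$ is a sufficiently large multiple of $\log(1/\epsilon)$. Return a maximizer of $\mathrm{LCB}$, or an arbitrary point if the query bound of Proposition 1 is exceeded. The second claim follows. ∎

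## C Lower Bounds (Proofs of Theorems 2 and 3)

### C.1 Carrying a Signal to the Output

Let $w_0,\dots,w_j=m$ be a shortest path from a vertex $w_0$ to the output. The only parent of $w_i$ on this path is $w_{i-1}$. For $i\ge1$, set
$$f_{w_i}(y)=b\,y_{w_{i-1}}\exp(-|y|^2/2), \tag{12}$$
where the constant $b\in(0,1]$ is small enough that these functions lie in $\mathcal H_k(B)$.

Suppose that no function off the path depends on a value on the path, and condition on all values off the path. Then (12) reads $b_i\,\eta(y_{w_{i-1}})$, where $\eta(t)=te^{-t^2/2}$ and $b_i\in(0,1]$. If the values off the path are bounded by a constant, then $b_i\ge c$.

**Lemma 7.** *Let $Q(t)$ be the conditional mean of $Z_m$ when $w_0$ takes the value $t+\sigma_{w_0}\xi$. For $t\ge0$,*
$$c\,\eta(t)\prod_ib_i\le Q(t)\le t.$$

*Proof.* Work backwards from the identity function. We alternately apply the operations $u\mapsto\mathbb E\,u(\cdot+\sigma\xi)$ with $\sigma\le1$, and $u\mapsto u(b_i\eta(\cdot))$. Both preserve oddness and the Lipschitz constant 1, which gives the upper bound.

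For the lower bound, note that Gaussian smoothing preserves the property of being odd and nonnegative on $[0,\infty)$. Suppose that $u$ is odd and $u\ge a\eta$ on $[0,\infty)$. This holds initially with $a=1$. Then for $t\ge0$,
$$\mathbb E\,u(t+\sigma\xi)\ge a\,\mathbb E\,\eta(t+\sigma\xi)=\frac{a\,t\,e^{-t^2/(2+2\sigma^2)}}{(1+\sigma^2)^{3/2}}\ge2^{-3/2}a\,\eta(t).$$
Also $u(b_i\eta(t))\ge e^{-1/2}ab_i\eta(t)$, since $0\le b_i\eta(t)\le1$. The bound follows by induction. ∎

### C.2 Hard Networks

Fix $\epsilon\in(0,1]$. We prove the following.

**Claim.** *There are a prior on networks and an integer $T_0\ge\max\{1,c\,n(\epsilon)\}$ such that any point chosen after fewer than $T_0$ queries has average regret at least $c\epsilon$.*

Let $v$ attain the maximum in (2). Put $h=h_v(\epsilon)$ and $\rho_u=\max\{h,\sigma_u\}$, and let $I$ attain $N_v(h)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and supported in $(-2,2)$.

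Choose disjoint paths from the controls to $I$. At a node on one of these paths, with predecessor $w$, use the function $b\,y_w\prod_u\chi(y_u)$, decreasing $b$ if needed. Use (12) along a shortest path from $v$ to $m$. Set all remaining functions, other than $f_v$, to zero.

For $u\in I$, the value $\bar z_u(x)$ is now a multiple of its own control, with factor at least $b^m$. Let $C_2\ge1$ be the constant in (5). Place that control on a grid of spacing $4C_2b^{-m}\rho_u$, and set the unused controls to zero. This gives points $x^{(1)},\dots,x^{(N)}$ with $N\ge cN_v(h)$. The open boxes $E_j$ with centres $\bar z_{\mathrm{pa}(v)}(x^{(j)})$ and half-widths $2C_2\rho_u$ are disjoint. Network $j$ uses
$$f_v^{(j)}(y)=a\prod_{u\in\mathrm{pa}(v)}\chi\Big(\frac{y_u-\bar z_u(x^{(j)})}{C_2\rho_u}\Big).$$

Let $s=\nu+|\mathrm{pa}(v)|/2$. Since every $\rho_u\ge h$, scaling the Fourier transform gives
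$$\|f_v^{(j)}\|_k\le Ca\,h^{-s}\prod_u\rho_u^{1/2}=\frac{Ca}{A_v(h)}=\frac{Ca}\epsilon.$$
We may therefore take $a=c\epsilon\le\epsilon$.

With constant probability, all noise variables off the output path have modulus at most one. On this event, a query at $x^{(j)}$ has $f_v^{(j)}(Y_v)=a$, by (5). Lemma 7 shows that the objective $g_j$ of network $j$ satisfies
$$g_j(x^{(j)})\ge c_1a,\qquad0\le g_j(x)\le a\,\mathbb P_x(Y_v\in E_j), \tag{13}$$
for a constant $c_1\in(0,1]$. The law of $Y_v$ does not depend on $j$, so $\sum_jg_j(x)\le a$ for every $x$.

### C.3 Proof of the Claim

**Case 1: $N\ge4/c_1$.** Use the uniform prior on the $N$ networks. Let $\mathbb P_j$ be the law of the first $T'$ rounds under network $j$, and let $\mathbb P_0$ be the law when $f_v=0$. Let $L_j$ count the rounds with $Y_v\in E_j$, so that $\sum_j\mathbb E_0L_j\le T'$.

The two processes can be coupled to agree until the first such round. When $\sigma_v>0$, we also have $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le a^2\mathbb E_0L_j/(2\sigma_v^2)$. By the inequalities of Pinsker and Jensen,
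$$\frac1N\sum_j\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\min\Big\{\frac{T'}N,\ \frac{\epsilon}{2\sigma_v}\sqrt{\frac{T'}N}\Big\},$$
where the second term is omitted if $\sigma_v=0$. This is at most $c_1/4$ whenever $T'\le(c_1/4)^2N\max\{1,\sigma_v^2/\epsilon^2\}$, and this threshold is at least $c\,n(\epsilon)$.

For any point $\hat x$ chosen after these rounds,
$$\frac1N\sum_j\mathbb E_j\,g_j(\hat x)\le\frac aN+\frac{c_1a}4\le\frac{c_1a}2.$$
By (13), its average regret is at least $c_1a/2$.

**Case 2: $N<4/c_1$.** Here $n(\epsilon)\le C(1+\sigma_m^2/\epsilon^2)$, and we use a different pair of networks. Take a shortest path from some control to $m$, use (12) along it, and set all other functions to zero. Call the resulting objective $g_0$. By Lemma 7, with that control set to $0$ and to $1$, we have $\max g_0-\min g_0\ge c$.

Multiply $f_m$ by $\epsilon$ or $-\epsilon$, each with probability $1/2$. The objectives are $\pm\epsilon g_0$, so at every point the two regrets sum to at least $c\epsilon$. For $T'\le\sigma_m^2/(4\epsilon^2)$, including $T'=0$, Pinsker's inequality bounds the total variation distance after $T'$ rounds by $1/2$. The average regret is then at least $c\epsilon/4$. So the claim holds with $T_0=1+\lfloor\sigma_m^2/(4\epsilon^2)\rfloor$. ∎

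Theorem 2 is immediate from the claim. For Theorem 3, apply the claim to each query $x_t$ with $t\le\min\{T,T_0\}$. This gives average cumulative regret at least $c\epsilon\min\{T,n(\epsilon)\}$, and it remains to optimize over $\epsilon$. ∎

## D Common Noise Level (Proof of Corollary 1)

The control parents of $v$ form a linked set, which extends to a linked subset of $\mathrm{pa}(v)$ of size $\kappa_v$. Hence
$$N_v(h)=h^{-d_v}\max\{h,\sigma\}^{-(\kappa_v-d_v)}.$$
Also, $A_v(h)=h^\nu$ for $h\ge\sigma$, and $A_v(h)=\sigma^\nu(h/\sigma)^{\nu+p_v/2}$ for $h\le\sigma$. Within a factor of two, the term of node $v$ in (2) is therefore
$$n^{(v)}(\epsilon)=\begin{cases}\epsilon^{-\kappa_v/\nu}&\text{if }\epsilon\ge\sigma,\\ \sigma^2\epsilon^{-2-\kappa_v/\nu}&\text{if }\sigma^\nu\le\epsilon\le\sigma,\\ \sigma^{-(2\nu+\kappa_v-2)}(\sigma^\nu/\epsilon)^{1/\beta_v}&\text{if }\epsilon\le\sigma^\nu.\end{cases}$$

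Let $\epsilon^*$ solve $n^{(v)}(\epsilon^*)=T$. The function $\epsilon\,n^{(v)}(\epsilon)$ is decreasing on $(0,\sigma]$ and is a power of $\epsilon$ on $[\sigma,1]$. Its maximum over $[\epsilon^*,1]$ is thus attained at an endpoint, which gives
$$\sup_{0<\epsilon\le1}\epsilon\min\{T,n^{(v)}(\epsilon)\}=\max\{1,T\epsilon^*\}.$$
Solving for $\epsilon^*$ in each of the three ranges yields $T\epsilon^*=\Lambda_{T,v}$. Theorems 1 and 3 complete the proof. ∎
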